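# MEM with mixing pixels: a doubly exponential threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how weakly the pixel amplitudes must depend on each other for Maximum Entropy on the Mean (MEM) to behave as it does for independent amplitudes. The pixels are equally spaced on an interval, and the amplitudes form a stationary sequence with values in $[0,1]$. If the strong mixing coefficients satisfy $\alpha(n)\le\exp(-e^{cn})$ for large $n$, we show that the limiting logarithmic moment generating function $\psi$ is differentiable on $[-c,c]$. Under the usual constraint qualification, and for constraint sets with nonempty interior, the MEM and Bayesian solutions then have a common limit whenever the optimal dual function is bounded by $c$. Neither the rate nor the constant can be improved. For every $\tau>c>0$ we construct a binary sequence that obeys the same bound, even for uniform mixing, and whose $\psi$ has a corner at $\tau$. In a moment problem with dual function $\tau$, its MEM solutions converge to a measure that is not an accumulation point of the Bayesian solutions. The tools are an energy–entropy comparison and a positivity lemma for signed tilings.

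**Keywords**

Maximum entropy on the mean, correlated pixels, mixing coefficients, large deviations, phase transition.

## I. Introduction

Suppose that a measure $G$ on $V=[0,1]$ is to be recovered from the information

$$\int_V\Phi\,dG\in\mathcal K. \tag{I.1}$$

Here $\Phi:V\to\mathbb R^k$ is continuous with linearly independent components, and $\mathcal K\subset\mathbb R^k$ is closed and convex. The MEM method [7], [10] attaches random amplitudes $Y_i$ to the pixels $i/N$ and forms

$$\nu_N=\frac1N\sum_{i=1}^N Y_i\,\delta_{i/N}.$$

The law $P$ of the amplitudes is called the default model. Let $Q_N^{MEM}$ minimize the $I$-divergence $D(Q\|P)$ among the laws $Q$ for which $E_Q\nu_N$ satisfies (I.1). The MEM and Bayesian solutions are

$$G_N^{MEM}=E_{Q_N^{MEM}}\nu_N,\qquad G_N^{Bay}=E_P\Big[\nu_N\,\Big|\int\Phi\,d\nu_N\in\mathcal K\Big].$$

For bounded i.i.d. amplitudes, under a constraint qualification and if $\operatorname{Int}\mathcal K\ne\emptyset$, both converge to the unique minimizer of a strictly convex criterion [6, Theorem II.5]. Csiszár, Gamboa and Gassiat [6] also treated correlated pixels. For exchangeable amplitudes they found that the Bayesian solutions are governed by a possibly nonconvex criterion, and the MEM solutions by its convex regularization. Exchangeable amplitudes are equally correlated at all distances, so one expects the i.i.d. picture to return when the dependence decays fast enough. We determine how fast it must decay.

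For a stationary sequence $(Y_i)_{i\in\mathbb Z}$, the strong and uniform mixing coefficients are

$$\alpha(n)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \phi(n)=\sup|P(B\mid A)-P(B)|,$$

where $A\in\sigma(Y_i,i\le0)$, $P(A)>0$, and $B\in\sigma(Y_i,i\ge n)$. Thus $\alpha\le\phi$. The relevant quantity turns out to be the *mixing index*

$$\kappa=\liminf_{n\to\infty}\frac1n\log\log\frac1{\alpha(n)}\in[0,\infty]. \tag{I.2}$$

It is infinite for finitely dependent sequences, and zero if, say, $\alpha(n)=\exp(-n^{100})$.

Large deviations under fast mixing were studied by Bryc [4] and by Bryc and Dembo [5]. The latter proved a large deviations principle when $\alpha(n)\ll\exp(-n(\log n)^{1+\delta})$, and showed that exponential mixing does not suffice. Our question concerns the strict convexity of the rate function, and the answer lies one exponential higher.

The closest results on this question that we know are Pavlov's [14], [15], in topological dynamics. Extending Bowen's uniqueness theorem [3], he showed that equilibrium states remain unique when orbit segments of length $L$ can be joined with gaps and distortion $o(\log L)$, and that gaps of order $\log L$ allow nonuniqueness. The same logarithmic scale underlies (I.2). Mixing coefficients, however, are a constraint of a different kind. An example must make the two sides of a gap of length $n$ independent up to an error $\exp(-e^{cn})$. We know of no earlier example of a phase transition under such mixing, and constructing one is our main task.

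Several ideas are borrowed. The energy–entropy comparison goes back to Landau and Thouless [17]; see [16] for rigorous versions. Long runs with polynomial weights produce the phase transitions of Fisher and Felderhof [9] and Hofbauer [12]. Defining a process by a signed formula and then proving positivity is familiar for one-dependent processes [1], [2].

Section II gives the positive results and Section III the matching examples. The proofs are in the Appendices. One consequence can be stated at once. *Given $c>0$ and $\tau\in\mathbb R$, there is a stationary binary sequence with $\phi(n)\le\exp(-e^{cn})$ for large $n$, for which*

$$\psi(t)=\lim_{N\to\infty}\frac1N\log E\,e^{tS_N},\qquad S_N=Y_1+\dots+Y_N, \tag{I.3}$$

*is not differentiable at $t=\tau$, if and only if $|\tau|>c$.*

## II. MEM with rapidly mixing amplitudes

In this Section we assume

$(H1)$ The sequence $(Y_i)$ is stationary, takes values in $[0,1]$, and has index $\kappa>0$.

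Then the limit (I.3) exists (Lemma A.2). It is convex, with slopes in $[0,1]$. Let $\gamma(y)=\sup_\tau[\tau y-\psi(\tau)]$, and let $a_\gamma\le b_\gamma$ be the endpoints of the interval on which $\gamma$ is finite. Put $D_\gamma(G)=\int_V\gamma(g)\,dt$ if $G=g\,dt$, and $D_\gamma(G)=\infty$ if $G$ has no density. Convergence of measures means weak convergence.

### A. Regularity of the criterion

**Theorem II.1:** Assume $(H1)$. Suppose that the one-sided derivatives of $\psi$ at $\tau$ are $y_-<y_+$, and put $\bar y=(y_-+y_+)/2$. Then

$$\kappa\le\tau\bar y\quad\text{if }\tau\ge0,\qquad \kappa\le|\tau|(1-\bar y)\quad\text{if }\tau\le0. \tag{II.1}$$

In particular, $\psi$ is differentiable at every $\tau$ with $|\tau|\le\kappa$.

The idea is to alternate stretches of densities $y_-$ and $y_+$, of length about $M$. Neighbouring stretches become independent across a gap of about $(\log M)/\kappa$ pixels, at an average cost $\tau\bar y$ per pixel of the gap. The freedom to place the gap gains $\log M$.

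**Theorem II.2:** Assume $(H1)$ with $\kappa=\infty$. Then $\psi$ is either linear or strictly convex.

Thus, if $\kappa=\infty$ and $\psi$ is not linear, $\gamma$ is strictly convex and differentiable in $(a_\gamma,b_\gamma)$, with infinite slopes at the endpoints. These are the properties that it has for independent amplitudes.

### B. Stochastic interpretation

We use the constraint qualification

$(H2)$ Some $g$ with $a_\gamma<g<b_\gamma$ a.e. satisfies $\int g\Phi\,dt\in\mathcal K$.

Under $(H2)$, the function

$$H(v)=\inf_{z\in\mathcal K}\langle v,z\rangle-\int_V\psi(\langle v,\Phi\rangle)\,dt$$

attains its maximum on $\mathbb R^k$ (Appendix B). For a maximizer $v^*$, we call $f^*=\langle v^*,\Phi\rangle$ an *optimal dual function*.

**Theorem II.3:** Assume $(H1)$ and $(H2)$. Suppose that an optimal dual function satisfies $\max|f^*|\le\kappa$, which is automatic if $\kappa=\infty$. Then $G^*=\psi'(f^*)\,dt$ is the unique minimizer of $D_\gamma$ subject to (I.1), and $G_N^{MEM}\to G^*$. If also $\operatorname{Int}\mathcal K\neq\emptyset$, then $\nu_N\to G^*$ in conditional probability given $\int\Phi\,d\nu_N\in\mathcal K$, and $G_N^{Bay}\to G^*$.

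## III. Sharpness

### A. A family of default models

Let $F_x$, $x\in\mathcal X$, be finitely many probability measures on $[0,1]$, and put $\psi_x(\tau)=\log\int e^{\tau y}dF_x(y)$. In an exchangeable model a label $x$ is drawn once, and all amplitudes are sampled from $F_x$. In the following models a label can persist over a long stretch, at a cost $\beta_x$ per pixel.

**Theorem III.1:** Let $c>0$, $\eta>0$, and $\beta_x>c$ for $x\in\mathcal X$. There is a stationary sequence, with values in $\{0\}\cup\bigcup_x\operatorname{supp}F_x$, such that

$$\phi(n)\le\exp(-e^{cn})\quad\text{for all large }n, \tag{III.1}$$

and such that

$$\psi(\tau)=\max_{x\in\mathcal X}[\psi_x(\tau)-\beta_x] \tag{III.2}$$

at every $\tau$ for which the right hand side is at least $\eta$.

**Example.** Given $\tau>c>0$, take $\mathcal X=\{1,2\}$, $F_1=(1-p)\delta_0+p\delta_1$ and $F_2=\delta_1$. Here $p<1$ is so close to $1$ that $\psi_1(\tau)>c$. Choose

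$$0<\lambda<\psi_1(\tau)-c,\qquad \beta_x=\psi_x(\tau)-\lambda,\qquad \eta=\lambda/2. \tag{III.3}$$

The amplitudes are binary, and (III.2) holds on an open half-line containing $\tau$. So $\psi$ has a corner at $\tau$, with slopes $1-q$ and $1$, where $q=1-\psi_1'(\tau)\in(0,1)$. Moreover, $\psi$ is affine on $[\tau,\infty)$. Hence no finite lower bound on $\kappa$ suffices in Theorem II.2.

Replacing $Y_i$ by $1-Y_i$ moves the corner to $-\tau$. With Theorem II.1 this gives

**Corollary III.2:** Let $c>0$. A stationary $[0,1]$-valued sequence that satisfies (III.1) and whose $\psi$ has a corner at $\tau$ exists if and only if $|\tau|>c$. The same is true for binary sequences, and with $\alpha$ in place of $\phi$.

### B. MEM and Bayesian solutions that differ

The same Example shows that the bound on $f^*$ in Theorem II.3 cannot be relaxed.

**Theorem III.3:** Let $\tau>c>0$, and take the binary model of the Example, as constructed in Appendix C. Let $\Phi=1$ and $\mathcal K=[y,\infty)$, where $y=1-2q/3$. Then $(H2)$ holds, $f^*\equiv\tau$, and:

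(a) $G_N^{MEM}\to y\,dt$.

(b) Let $G_1$ have density $1-q$ on $[0,\frac23]$ and $1$ on $(\frac23,1]$, and let $G_2$ be its image under $t\mapsto1-t$. Given $\nu_N(V)\in\mathcal K$, the probability that $\nu_N$ lies in any fixed neighbourhood of $\{G_1,G_2\}$ tends to $1$.

Consequently, every accumulation point of $G_N^{Bay}$ has density $1-q$ on $(\frac13,\frac23)$, where the MEM limit has density $1-2q/3$.

**Remarks:**

i) We have not determined the exact range of strict convexity of $\psi$ for finite $\kappa$. Nor do we claim that (II.1) is sharp for every prescribed pair $(y_-,y_+)$.

ii) It matters that the pixels lie on a line. Colour $\mathbb Z^2$ independently and uniformly, and let $Y_i$ be the fraction of the neighbours of $i$ that share its colour. This field is finitely dependent. Its $\psi$ is, up to normalization, the pressure of the Potts model, which has a corner when there are many colours [13].

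## Appendices

### A. Proof of Theorems II.1 and II.2

Fix $0<c<\kappa$. Write $n(L)=\lceil(\log L)/c\rceil$ and $Z_L(\tau)=Ee^{\tau S_L}$. We repeatedly use the inequality

$$E_QU\le D(Q\|Q')+\log E_{Q'}e^U,\qquad U\text{ bounded}. \tag{A.1}$$

#### A.1. Decoupling

**Lemma A.1:** For each $B>0$ the following holds for all large $L$. Let $U$ and $U'$ be functions of the amplitudes to the left and to the right of a gap of at least $n(L)$ sites. If $0\le U,U'\le e^{BL}$ and $EU,EU'\ge e^{-BL}$, then

$$|\log EUU'-\log EU-\log EU'|\le1.$$

*Proof:* Take $c<c'<\kappa$. For large $L$ we have $\alpha(n(L))\le\exp(-L^{c'/c})$. Integrating over level sets gives $|\operatorname{Cov}(U,U')|\le\alpha(n(L))e^{2BL}\le\frac12EU\,EU'$. ∎

**Lemma A.2:** The limit (I.3) exists. For each $B$ there is $C=C(B,c)$ with the following property. If $\tau_i\in[-B,B]$ is constant on each of $r$ intervals that partition $\{1,\dots,N\}$, then

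$$\Big|\log E\exp\sum_{i\le N}\tau_iY_i-\sum_{i\le N}\psi(\tau_i)\Big|\le r\,(4Bn(N)+C).$$

*Proof:* Split an interval of length at most $N$ in two. Delete the first $n(N)$ terms of the second part (all of them if it is shorter), apply Lemma A.1, and restore the terms. This shows that the logarithmic expectation is additive up to an error $2Bn(N)+C_1$.

Hammersley's lemma [8, Lemma 6.4.10] states that $z_L/L$ converges if $z_{L+L'}\le z_L+z_{L'}+\Delta(L+L')$, with $\Delta$ nondecreasing and $\sum\Delta(L)/L^2<\infty$. Hence $\psi$ exists. Repeated doubling gives

$$|\log Z_L(\tau)-L\psi(\tau)|\le\sum_{j\ge1}2^{-j}\big(2Bn(2^jL)+C_1\big)\le2Bn(L)+C_2.$$

Now split $\{1,\dots,N\}$ into the $r$ intervals and add the errors. ∎

#### A.2. Pure phases

**Lemma A.3:** Let $\tau\ge0$ and $B=\tau+1$, and let $y$ be a one-sided derivative of $\psi$ at $\tau$. There are a stationary law $\mu$ on $[0,1]^{\mathbb Z}$ and a constant $C$ such that $S_L/L\to y$ $\mu$-a.s. and

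$$E_\mu f\le\log E_Pe^f+(L+n(L))\gamma(y)+C \tag{A.2}$$

for all large $L$ and all lower semicontinuous $f=f(Y_1,\dots,Y_L)$ with $|f|\le BL$.

*Proof:* Note that $\gamma(y)=\tau y-\psi(\tau)\ge0$. Choose points of differentiability $\tau_j\to\tau$ with $\psi'(\tau_j)\to y$. Let $Q_j$ have density $e^{\tau_jS_{N_j}}/Z_{N_j}(\tau_j)$ with respect to $P$. Derivatives of convergent convex functions converge wherever the limit is differentiable. So, if $N_j$ grows fast enough,

$$E_{Q_j}S_{N_j}/N_j\to y,\qquad D(Q_j\|P)/N_j\to\gamma(y).$$

Let $\mu_j$ be the average of the first $N_j$ shifts of $Q_j$, and let $\mu$ be a subsequential limit. It is stationary with mean $y$.

Place blocks of length $L$ in a row. After the $i$-th block leave a gap $n(2^{v(i)}L)$, where $2^{v(i)}$ is the largest power of $2$ dividing $i$. The mean gap is

$$\bar n=\sum_{v\ge0}2^{-v-1}n(2^vL)=n(L)+O(1).$$

Let $f_i$ be $f$ evaluated on block $i$. For any $r$ consecutive blocks,

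$$\log E\exp\sum f_i\le r\log Ee^f+r-1. \tag{A.3}$$

To see this, split at the gap with the largest $v(i)=v$. Each side has at most $2^v$ blocks, so Lemma A.1 applies with $2^vL$ in place of $L$. Induction gives (A.3).

Put $N=N_j$. Wrap the first $r$ blocks around a cycle of $N$ sites, where $r$ is the largest number that leaves a final gap of at least $n(N)$. Then $N/r\to L+\bar n$ as $j\to\infty$. Rotate the cycle and cut it open to $\{1,\dots,N\}$. At most one block is destroyed. The others form at most two groups of consecutive blocks, separated by the final gap. By (A.1), (A.3) and Lemma A.1, the sum over the intact blocks satisfies

$$E_{Q_j}\sum f_i\le D(Q_j\|P)+r(\log Ee^f+1)+BL.$$

Averaged over the $N$ rotations, the left hand side is $r(E_{\mu_j}f+o(1))$. Divide by $r$ and pass to the limit, using lower semicontinuity. This gives (A.2).

By the ergodic theorem, $S_L/L\to\xi$ $\mu$-a.s., where $E_\mu\xi=y$. Suppose that $y$ is the right derivative. Given $\delta>0$, choose $0<h\le1$ with $\psi(\tau+h)\le\psi(\tau)+h(y+\delta)$. For $f=\tau S_L+h(S_L-(y+\delta)L)^+$ we have

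$$Ee^f\le Z_L(\tau)+e^{-h(y+\delta)L}Z_L(\tau+h)\le e^{L\psi(\tau)+o(L)}.$$

Then (A.2) yields $E_\mu(\xi-y-\delta)^+=0$. Hence $\xi\le y$, and so $\xi=y$ a.s. For the left derivative, use $f=\tau S_L+h((y-\delta)L-S_L)^+$. ∎

#### A.3. Proof of Theorem II.1

Replacing $Y_i$ by $1-Y_i$ if necessary, assume $\tau\ge0$. Write $\psi=\psi(\tau)\ge0$, and let $\mu_\pm$ be the laws given by Lemma A.3 for $y_\pm$. Fix an even number $r$. Let $M\to\infty$, and put $N=3rM$ and $n=n(N)$. Then $\log M=cn+o(n)$.

Let $A_L^+$ be the open set of blocks of length $L$ in which every initial and every final segment of length at least $n$ has average greater than $\bar y$. Define $A_L^-$ with averages less than $\bar y$. The ergodic theorem, applied in both directions, gives $\mu_\pm(A_L^\pm)\to1$ uniformly for $M\le L\le4M$.

Apply (A.2) to $f=\tau S_L-(5B+2)\,n\,\mathbf 1_{(A_L^\pm)^c}$. We obtain

$$E[e^{\tau S_L};A_L^\pm]+e^{-(5B+2)n}Z_L(\tau)\ge\exp\{L\psi-n\gamma(y_\pm)-o(n)\}.$$

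The second term on the left is negligible, by Lemma A.2 and because $\gamma(y_\pm)\le B$. Therefore, uniformly for $M\le L\le 4M$,

$$E[e^{\tau S_L};A_L^\pm]\ge\exp\{(L+n)\psi-n\tau y_\pm-o(n)\}. \tag{A.4}$$

Let $t_0=0$ and $t_r=N$. For $0<j<r$, let $t_j$ be any multiple of $2n$ in $[3jM,3jM+M]$. Let $\mathcal E_t$ be the event that the blocks $(t_{j-1}+n,t_j]$, $1\le j\le r$, lie alternately in $A^+$ and $A^-$.

These events are disjoint. Indeed, suppose that $t_j<t_j'$. The interval $(t_j+n,t_j']$ has length at least $n$. It is an initial segment of block $j+1$ for $t$, and a final segment of block $j$ for $t'$. On $\mathcal E_t\cap\mathcal E_{t'}$ its average would lie on both sides of $\bar y$.

The gaps contribute nonnegative terms to $\tau S_N$. Hence (A.4) and $r-1$ applications of Lemma A.1 give

$$E[e^{\tau S_N};\mathcal E_t]\ge\exp\{N\psi-rn\tau\bar y-o(n)\}.$$

There are $\exp\{(r-1)cn+o(n)\}$ choices of $t$, whereas $\log Z_N(\tau)\le N\psi+4Bn+C$. It follows that $(r-1)c-r\tau\bar y\le4B$. Let $r\to\infty$, and then $c\uparrow\kappa$. This proves (II.1). The last assertion follows because $0<\bar y<1$ and $\kappa>0$. ∎

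#### A.4. Proof of Theorem II.2

Let $\tau_1<\tau_2$ be interior points of an interval on which $\psi$ is affine with slope $y$. Fix $\xi>0$, and put $d_i=\psi(\tau_i)-\psi(\tau_i-\xi)\in[0,\xi]$. Since $c$ may now be arbitrarily large, for each fixed $B$ the error in Lemma A.2 is at most $re_N$, with $e_N=o(\log N)$.

Let $Q_i$ be $P$ tilted by $e^{\tau_iS_N}$. Convexity of $\log Z_N$ gives $E_{Q_1}S_N\ge yN-O(e_N)$. Hence $D(Q_1\|Q_2)=O(e_N)$.

Take $m=\lfloor N/\ell\rfloor$ disjoint intervals $I_j\subset\{1,\dots,N\}$ of length $\ell=\lceil(\log N)/(2\xi)\rceil$. Put $U_j=\exp(-\xi\sum_{i\in I_j}Y_i)\in(0,1]$. By Lemma A.2,

$$E_{Q_1}U_j\ge e^{-d_1\ell-4e_N},\qquad E_{Q_2}\prod_{j\in J}U_j\le e^{2e_N}\big(e^{-d_2\ell+2e_N}\big)^{|J|}.$$

Apply (A.1) to $Q_1$, $Q_2$ and $U=\sum_j\log(1+U_j)$, and expand the product $e^U$. This gives

$$(\log2)\,m\,e^{-d_1\ell-4e_N}\le O(e_N)+m\,e^{-d_2\ell+2e_N}.$$

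The two sides are $N^{1-d_1/(2\xi)+o(1)}$ and $N^{1-d_2/(2\xi)+o(1)}$. So $d_1\ge d_2$, that is,

$$\psi(\tau_2-\xi)-\psi(\tau_1-\xi)\ge y(\tau_2-\tau_1).$$

By convexity, $\psi$ has slope $y$ throughout $[\tau_1-\xi,\tau_2]$. As $\xi$ is arbitrary, this holds on $(-\infty,\tau_2]$. The same argument for $1-Y_i$ covers $[\tau_1,\infty)$. ∎

### B. Proof of Theorem II.3

Put $\Lambda_N(f)=N^{-1}\log E\exp\sum_{i\le N}f(i/N)Y_i$ and $\Lambda(f)=\int\psi(f)\,dt$. By Lemma A.2, $\Lambda_N\to\Lambda$ on step functions. All these functionals are $1$-Lipschitz for the supremum norm. So the convergence extends to $C(V)$, uniformly on compact sets. Let

$$\Lambda^*(G)=\sup_{f\in C(V)}\Big[\int f\,dG-\Lambda(f)\Big]\le D_\gamma(G).$$

The $\nu_N$ lie in the compact set of positive measures of mass at most $1$.

*Dual attainment.* The set $O=\{\int g\Phi\,dt:\ a_\gamma<g<b_\gamma\text{ a.e.}\}$ is convex. By linear independence it has no supporting hyperplane at any of its points, so it is open. Step functions $g$ produce a dense convex subset of $O$, and hence all of $O$.

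For $z=\int g\Phi\,dt$ with such a step function, $\Lambda(\langle v,\Phi\rangle)\ge\langle v,z\rangle-\int\gamma(g)\,dt$. Apply this at the vertices of a small cube centred at a point of $O\cap\mathcal K$. It gives $H(v)\le C-\epsilon\|v\|$ for some $\epsilon>0$. Being upper semicontinuous, $H$ attains its maximum $m$.

*Uniqueness.* If $G$ satisfies (I.1), then $\Lambda^*(G)\ge\int f^*dG-\Lambda(f^*)\ge m$. If $\Lambda^*(G)=m$, then $f^*$ attains the supremum that defines $\Lambda^*(G)$. By Theorem II.1, $\psi$ is differentiable at all values of $f^*$. Differentiating at $f^*$ in an arbitrary continuous direction gives $G=G^*$.

*MEM solutions.* Define $H_N$ like $H$, with $\Lambda_N$ in place of $\Lambda$. By concavity and locally uniform convergence, for large $N$ it has a maximizer $v_N$ in a fixed ball, and $H_N(v_N)\to m$.

Let $Q_N$ be $P$ tilted by $\exp\sum\langle v_N,\Phi(i/N)\rangle Y_i$. The optimality condition for $v_N$ says that $E_{Q_N}\int\Phi\,d\nu_N$ lies in $\mathcal K$ and minimizes $\langle v_N,\cdot\rangle$ there. Hence $D(Q_N\|P)=NH_N(v_N)$, and every feasible $Q$ satisfies $D(Q\|P)\ge D(Q\|Q_N)+NH_N(v_N)$. So $Q_N=Q_N^{MEM}$.

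Every accumulation point $G$ of $G_N^{MEM}$ satisfies (I.1), and $\Lambda^*(G)\le m$ by (A.1). Therefore $G_N^{MEM}\to G^*$. Finally, $D_\gamma(G^*)=\int f^*dG^*-\Lambda(f^*)=m$, so $G^*$ is the unique minimizer of $D_\gamma$ subject to (I.1).

*Bayesian solutions.* Let $g$ be a step function with values in $(a_\gamma,b_\gamma)$, and let $\mathcal U$ be a neighbourhood of $g\,dt$. We claim that

$$\liminf N^{-1}\log P(\nu_N\in\mathcal U)\ge-\int\gamma(g)\,dt. \tag{B.1}$$

Suppose first that $g=\psi'(f)$ for a step function $f$ whose values are points of differentiability. Tilt $P$ by $\exp\sum f(i/N)Y_i$. For each interval $J$, the convergence of $\Lambda_N(f\pm h\mathbf 1_J)$ and Chernoff's bound show that $\nu_N(J)\to\int_Jg\,dt$ in tilted probability. Changing the measure back gives (B.1).

In general, each value of $g$ lies between the one-sided derivatives of $\psi$ at some point, and $\gamma$ is affine between them. These two derivatives, together with their $\gamma$-values, are limits of derivatives at points of differentiability. Rapid alternation between two such values approximates both $g\,dt$ and $\int\gamma(g)\,dt$. This proves (B.1).

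If $\operatorname{Int}\mathcal K\ne\emptyset$, the open set $O$ meets it. Take a step function $g_1$ with values in $(a_\gamma,b_\gamma)$ whose moments lie there. Apply (B.1) to the averages of $(1-\epsilon)\psi'(f^*)+\epsilon g_1$ over a fine partition, and let $\epsilon\to0$. By convexity of $\gamma$,

$$P\Big(\int\Phi\,d\nu_N\in\mathcal K\Big)\ge e^{-Nm-o(N)}.$$

On the other hand, $\Lambda_N\to\Lambda$ implies $\limsup N^{-1}\log P(\nu_N\in\mathcal C)\le-\inf_{\mathcal C}\Lambda^*$ for compact $\mathcal C$ [8, Theorem 4.5.3]. Let $\mathcal C$ consist of the feasible positive measures of mass at most $1$ outside an open neighbourhood of $G^*$. The infimum exceeds $m$, by uniqueness and lower semicontinuity. This proves convergence in conditional probability. Convergence of $G_N^{Bay}$ follows by boundedness. ∎

### C. Proof of Theorem III.1

We construct a stationary sequence of labels $X_i\in\{0\}\cup\mathcal X$, where $0\notin\mathcal X$. Given the labels, the $Y_i$ are independent with laws $F_{X_i}$, where $F_0=\delta_0$. The coefficient $\phi(n)$ of the amplitudes is then at most that of the labels.

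Fix $c<c_1<\theta<\min_x\beta_x$, and put

$$s=\theta/c_1>1,\qquad \delta=\min_x\beta_x-\theta,\qquad C_0=(1-e^{-\theta})^{-2}\exp\frac{\zeta(s)}{1-e^{-\theta}},$$

where $\zeta(s)=\sum_{j\ge1}j^{-s}$. Choose first a small $\varepsilon>0$ and then a large integer $K$, so that

$$\rho:=e^{-\eta}+|\mathcal X|\varepsilon C_0\zeta(s)<1, \tag{C.1}$$

$$\frac{|\mathcal X|\varepsilon}{1-e^{-\theta}}+3e^{-\theta K}\le1-e^{-\delta},\qquad e^{-\theta K}\Big(\frac1{1-e^{-\theta}}+\frac3\varepsilon\Big)\le\frac12. \tag{C.2}$$

Set

$$w_x(L)=\varepsilon L^{-s}e^{-\beta_xL},\qquad h(j)=K+\lceil(\log j)/c_1\rceil.$$

Note that $e^{-\theta h(j)}\le e^{-\theta K}j^{-s}$. We write $x^\ell$ for the word of $\ell$ letters $x$, and $|u|$ for the length of a word $u$.

#### C.1. Signed tiles

The *holes* of an interval of $L$ sites are the following subintervals:

- its first $\min(K,L)$ sites;
- its last $\min(K,L)$ sites;
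- for each $j\ge1$ with $j+h(j)\le L$, the $h(j)$ sites immediately preceding its last $j$ sites.

Let $R_H$ act on signed measures on words by replacing the letters in $H$ with zeros. These operators commute. Define

$$\sigma_{x,L}=w_x(L)\prod_{H\text{ a hole}}(\mathrm{Id}-R_H)\,\delta_{x^L}.$$

Any factor can be moved to the front. This gives the basic cancellation:

$$\text{summing }\sigma_{x,L}\text{ over the letters in any one hole gives zero.} \tag{C.3}$$

Clearly $\sigma_{x,L}(x^L)=w_x(L)$. We also have

$$|\sigma_{x,L}(u)|\le w_x(L)\quad\text{for every word }u. \tag{C.4}$$

Indeed, for any finite indexed family of possibly empty intervals of a finite ordered set $Z$, the sum of $(-1)^{|J|}$ over the covering subfamilies $J$ is $0$ or $\pm1$ (cf. [11]). This is clear if $Z$ is empty or if no member contains $\min Z$. Otherwise, let $H$ be a shortest member containing $\min Z$. Covers that use another member through $\min Z$ cancel in pairs, by adding or removing $H$. What remains is minus a sum of the same kind for $Z\setminus H$, and induction applies. To obtain (C.4), take for $Z$ the zero set of $u$, with the holes contained in it.

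Call a word with $\sigma_{x,L}(u)\ne0$ a *pattern*. Its zero set is a union of holes. So, if a pattern contains the letter $x$, all its maximal zero runs have length at least $K$.

Call a word in the letters $0,x$ *admissible* if each maximal zero run that lies between two letters $x$, and is followed by exactly $j$ letters, has length at least $h(j)$. Patterns and their suffixes are admissible. An admissible word of given length is determined by the lengths of its two outer zero runs and of the inner run, if any, for each $j$. Writing $z(u)$ for the number of zeros, we get for every $d$

$$\sum_{u\text{ admissible},\,|u|=d}e^{-\theta z(u)}\le(1-e^{-\theta})^{-2}\prod_{j\ge1}\Big(1+\frac{j^{-s}}{1-e^{-\theta}}\Big)\le C_0. \tag{C.5}$$

A *tile* is an interval with a label $x\in\mathcal X$. For a finite interval $I$, consider all collections of disjoint tiles in $I$. For each collection, form the product of the measures $\sigma_{x,L}$ on the tiles and $\delta_0$ at the remaining sites, which we call *blanks*. Let $T_I$ be the sum of these products.

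By (C.3), $T_I$ has total mass $1$. We write $T(u)$ for the mass of a word $u$ on $|u|$ sites, with $T(\emptyset)=1$. Splitting off the last blank or tile gives

$$T(u)=\sum_{u=u'0}T(u')+\sum_x\ \sum_{u=u'v,\ v\ne\emptyset}T(u')\,\sigma_{x,|v|}(v). \tag{C.6}$$

#### C.2. Positivity

Let $\mathcal Q_x$ be the set of words

$$v=0^{m_0}x^{\ell_0}0^{m_1}x^{\ell_1}\cdots0^{m_r}x^{\ell_r},\qquad r\ge0,\ \ \ell_i\ge1,$$

such that $m_0=0$ or $m_0\ge K$, and $m_i\ge h(\ell_i)$ for $i\ge1$. Put $\omega(v)=\varepsilon\ell_0^{-s}e^{-\beta_x|v|}$. If a pattern $vv'$ has a prefix $v$ that ends in $x$, then $v\in\mathcal Q_x$, and by (C.4)

$$|\sigma_{x,|vv'|}(vv')|\le\omega(v)e^{-\beta_x|v'|}. \tag{C.7}$$

For a word $u$ ending in $x\in\mathcal X$, define

$$M(u)=\sum_{u=u'x^\ell,\ \ell\ge1}T(u')w_x(\ell),\qquad A(u)=\sum_{u=u'v,\ v\in\mathcal Q_x}T(u')\omega(v).$$

Put $A(\emptyset)=0$.

**Lemma C.1:** Every word $u$ has $T(u)>0$. Moreover:

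(i) If $u=u'0$, then $T(u)\ge e^{-\delta}T(u')$.

(ii) If $u$ ends in $x\in\mathcal X$, then $T(u)\ge\frac12M(u)$ and $A(u)\le3T(u)$.

*Proof:* We use induction on $|u|$.

(i) Write $u=v0^m$ with $m$ maximal. A pattern that is a suffix of $u$ either consists of zeros, or has the form $v'0^m$. In the second case $m\ge K$ and $v'\in\mathcal Q_x$, where $x$ is the last letter of $v$. By (C.4), (C.6) and (C.7),

$$|T(u)-T(u')|\le\sum_{x'\in\mathcal X}\sum_{i=1}^m w_{x'}(i)T(v0^{m-i})+\mathbf 1_{\{m\ge K\}}e^{-(\theta+\delta)m}A(v).$$

By induction, $T(v0^{m-i})\le e^{\delta i}T(u')$ and $A(v)\le3e^{\delta m}T(u')$. By (C.2), the right hand side is therefore at most $(1-e^{-\delta})T(u')$.

(ii) By (C.6) and (C.7), $|T(u)-M(u)|\le A(u)-M(u)$. So it suffices to show that $A(u)-M(u)\le\frac12M(u)$.

Write $u=v0^mx^\ell$, with first $\ell$ and then $m$ maximal. If $m=0$, then $A(u)=M(u)$. Otherwise, a suffix in $\mathcal Q_x$ that contains a zero either starts inside $0^m$ or extends into $v$. Hence

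$$A(u)-M(u)\le w_x(\ell)\sum_{i=K}^m e^{-\beta_xi}T(v0^{m-i})+\mathbf 1_{\{m\ge h(\ell)\}}e^{-\beta_x(m+\ell)}A(v).$$

Use the induction hypothesis, and $e^{-\theta m}\le e^{-\theta K}\ell^{-s}$ for $m\ge h(\ell)$. The right hand side is then at most

$$e^{-\theta K}\Big(\frac1{1-e^{-\theta}}+\frac3\varepsilon\Big)w_x(\ell)T(v0^m)\le\tfrac12M(u).$$

In both cases $T(u)>0$ follows. ∎

Thus each $T_I$ is a probability measure. Let $J$ be an interval, and let $I$ contain $J$ together with $K$ further sites on each side. A tile that is not contained in this enlargement of $J$ has a hole disjoint from $J$. By (C.3), the marginal of $T_I$ on $J$ therefore does not depend on $I$.

These marginals are consistent and shift invariant. They define the law of the labels:

$$P(X_1\cdots X_N=u)=\sum_{|v|=|v'|=K}T(vuv'). \tag{C.8}$$

Take $v=v'=0^K$ and use Lemma C.1. For $\ell,\ell'\ge1$ we obtain

$$P(x^\ell)\ge\tfrac12e^{-2\delta K}w_x(\ell),\qquad P(x^\ell x'^{\,\ell'})\ge\tfrac14e^{-2\delta K}w_x(\ell)w_{x'}(\ell'). \tag{C.9}$$

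#### C.3. The mixing rate

Let $n>2K$ and $I=[-l,l]$ with $l>n+K$. Let $u$ be a word on $[-l,0]$, and let $\mathcal B$ be an event on $[n,l]$. Expand the joint probability $T_I(u,\mathcal B)$ over collections of tiles, summing over the letters in the gap $[1,n-1]$. A collection contributes zero if one of its tiles has a hole inside the gap.

Consider first the collections in which no tile contains both $0$ and $n$. Because of the end holes, only tiles inside $[-l,K]$ or inside $[n-K,l]$ survive. These two intervals are disjoint, so the total contribution is

$$T_{[-l,K]}(u)\,T_{[n-K,l]}(\mathcal B),$$

where both factors denote marginal probabilities.

Now let a tile contain both $0$ and $n$, and have $j$ sites in $[n,l]$. It survives only if $h(j)\ge n$. It then has more than $d_n=e^{c_1(n-K-1)}$ sites to the right of $0$. The collections to its right sum to a probability measure, so they contribute a factor in $[0,1]$. The total contribution is therefore at most, in absolute value,

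$$\sum_x\ \sum_{u=u'v,\ v\neq\emptyset}T(u')\sum_{|v'|>d_n}|\sigma_{x,|vv'|}(vv')|. \tag{C.10}$$

Only admissible $v'$ occur. By (C.5) there are at most $C_0e^{\theta d}$ of length $d$, so

$$\sum_{v'}e^{-\beta_x|v'|}\le\epsilon_n:=\frac{C_0e^{-\delta d_n}}{1-e^{-\delta}}.$$

Write $u=u''0^m$ with $m\ge0$ maximal. By (C.4), Lemma C.1 and (C.2), the terms of (C.10) in which $v$ consists of zeros sum to at most

$$\epsilon_n\,|\mathcal X|\,\varepsilon\sum_{i\ge1}e^{-\theta i}\,T(u)\le\epsilon_nT(u).$$

By (C.7), the other terms sum to at most $\epsilon_ne^{-(\theta+\delta)m}A(u'')\le3\epsilon_nT(u)$. Finally, $T(u)\le e^{\delta K}T(u0^K)\le e^{\delta K}T_{[-l,K]}(u)$.

Sum over the words $u$ in a cylinder event of the past, and take $l$ so large that (C.8) applies to both events. Approximating general events by cylinders, we obtain

$$\phi(n)\le4e^{\delta K}\epsilon_n=C\exp\big(-\delta e^{c_1(n-K-1)}\big).$$

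Since $c_1>c$, this proves (III.1).

#### C.4. Computation of $\psi$

Suppose that $\lambda=\max_x[\psi_x(\tau)-\beta_x]\ge\eta$. Put $\psi_0=0$ and

$$e(u)=\exp\sum_i(\psi_{u_i}(\tau)-\lambda),\qquad W_N(u)=e(u)\,P(X_1\cdots X_N=u).$$

The total mass of $W_N$ is $e^{-\lambda N}Ee^{\tau S_N}$. By (C.9) it is at least a positive constant times $N^{-s}$. By (C.8),

$$W_N(u)\le C\sum_{|v|=|v'|=K}e(vuv')\,T(vuv'). \tag{C.11}$$

Now $e(u)T(u)$ is a sum over the decompositions of $u$ into *pieces*, that is, blanks and labelled patterns. Each term is a product of weights of pieces. A blank has weight $e^{-\lambda}$. A pattern $v$ has weight at most $\varepsilon|v|^{-s}e^{-(\theta+\lambda)z(v)}$ in absolute value.

By (C.5) and (C.1), the absolute weights of all pieces sum to at most $\rho<1$. The total mass of $W_N$ is therefore bounded. Hence $\psi(\tau)=\lambda$, which is (III.2). ∎

### D. Proof of Theorem III.3

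Since $1-q<y<1$, the constant $g=y$ satisfies $(H2)$, and $\tau$ is the unique maximizer of $H$. We use the weights $W_N$ of Section C.4, with the parameters (III.3). When $P$ is tilted by $e^{\tau S_N}$, the law of the labels is proportional to $W_N$. Given the labels $0,1,2$, the amplitudes are then independent with means $0$, $1-q$, $1$.

Let $\mathcal W(n_0,n_1,n_2)$ be the set of words that contain the letter $i$ exactly $n_i$ times, where $n_0+n_1+n_2=N$. Put $\Pi=(1+n_1)^{-s}(1+n_2)^{-s}$. Let $\Delta(u)$ be the Hamming distance from $u$ to the set of words of the form $1^i2^j$ or $2^j1^i$, with $i,j\ge0$.

**Lemma D.1:** There are a constant $C$ and numbers $\chi_R\to0$ $(R\to\infty)$, independent of $n_0,n_1,n_2$, such that

$$W_N(\mathcal W)\le Ce^{-\eta n_0/2}\,\Pi,\qquad W_N(\mathcal W\cap\{\Delta>R\})\le\chi_R\,e^{-\eta n_0/2}\,\Pi.$$

If $n_0=0$, then $W_N(1^{n_1}2^{n_2})\ge\Pi/C$.

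*Proof:* The lower bound follows from (C.9). Adding letters at the ends of a word decreases neither the counts nor $\Delta$. By (C.11), it therefore suffices to prove the upper bounds for the weights $e(u)T(u)$.

Expand into pieces, and extract a factor $e^{-\eta}$ from each zero. Since $\lambda=2\eta$, the remaining absolute weights of all pieces still sum to at most $\rho$. By (C.5), those of the pieces with exactly $\ell\ge1$ nonzero letters sum to at most

$$2\varepsilon C_0\sum_{d\ge0}(\ell+d)^{-s}e^{-\eta d}\le C\ell^{-s}.$$

Consider decompositions into $j$ pieces. For each $x\in\{1,2\}$ with $n_x>0$, mark a piece with the most letters $x$. It has at least $n_x/j$ of them, and their exact number is determined by the unmarked pieces. Sum over the positions of the marks, the marked pieces, and the unmarked pieces. The result is at most $Ce^{-\eta n_0}\,\Pi\,j^{2+2s}\rho^{j-2}$. Summing over $j$ gives the first bound.

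The distance $\Delta$ is at most $n_0$ plus the total length of the unmarked pieces. So $\Delta>R$ requires either $n_0>R/2$ or an unmarked piece longer than $R/(2j)$. In the first case we gain a factor $e^{-\eta R/4}$. In the second case, for each fixed $j$, the sum over the unmarked pieces tends to $0$ as $R\to\infty$. Dominated convergence in $j$ gives the second bound. ∎

*Proof of (a).* By Lemma D.1, the total mass of $W_N$ is $O(N^{-s})$, and each of the words $1^N$ and $2^N$ carries a fraction of it bounded away from $0$. Since $s>1$, the fraction carried by words with $n_0>R$ or $\min(n_1,n_2)>R$ tends to $0$ as $R\to\infty$, uniformly in $N$.

By the law of large numbers, under the tilt $\tau$ the law of $\nu_N$ therefore concentrates near the two measures $(1-q)\,dt$ and $dt$. Each of them keeps a weight bounded away from $0$.

Hence, for a large fixed $t$ and all large $N$, the mean of $S_N/N$ is below $y$ under the tilt $\tau-t/N$, and above $y$ under the tilt $\tau+t/N$. Some intermediate tilt $\tau_N>0$ has mean exactly $y$. It is $Q_N^{MEM}$, by the optimality argument in Appendix B.

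The density of $Q_N^{MEM}$ with respect to the tilt $\tau$ is at most $e^t$. So, for continuous $f$, the difference $\int f\,d\nu_N-\nu_N(V)\int_0^1f$ tends to $0$ in $Q_N^{MEM}$-probability. Taking expectations proves (a).

*Proof of (b).* For $u\in\mathcal W(n_0,n_1,n_2)$,

$$P(X_1\cdots X_N=u,\ S_N\ge yN)=e^{(\lambda-\tau y)N}\,W_N(u)\,\Omega(n_0,n_1),$$

where

$$\Omega(n_0,n_1)=E\big[e^{-\tau(S-yN)};\,S\ge yN\big],\qquad S=N-n_0-\mathrm{Bin}(n_1,q).$$

This defines $\Omega$ for all $n_1\ge0$. We have $\sum_{n\ge0}P(\mathrm{Bin}(n,q)=i)=1/q$ for each $i\ge0$. Hence

$$\sum_{n_1\ge0}\Omega(n_0,n_1)\le\frac1{q(1-e^{-\tau})},\qquad\sum_{n_1\ge0}\Omega(0,n_1)\ge\frac{e^{-\tau}}q. \tag{D.1}$$

Fix $0<\xi<\frac16$. Note that $ES-yN=q(2N/3-n_1)-n_0$. By Hoeffding's inequality, the terms with $|n_1-2N/3|>\xi N$ contribute an exponentially small amount to these sums, uniformly for $n_0\le\sqrt N$. Lemma D.1 and (D.1) now give three estimates:

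- The sum of $W_N\Omega$ over all words is at least $N^{-2s}/C$.
- The words with $n_0>\sqrt N$ or $|n_1-2N/3|>\xi N$ contribute $o(N^{-2s})$.
- The remaining words with $\Delta>R$ contribute at most $C\chi_RN^{-2s}$.

As $\xi$ and $R$ are arbitrary, with conditional probability tending to $1$ the label word is within Hamming distance $o(N)$ of $1^{\lfloor2N/3\rfloor}2^{\lceil N/3\rceil}$ or of its reversal.

Given the labels, a fixed deviation of $\int f\,d\nu_N$ from its tilted mean has exponentially small tilted probability. The factor $e^{-\tau(S_N-yN)}$ is at most $1$ on the conditioning event. Such deviations therefore also contribute $o(N^{-2s})$. This proves (b). ∎

## References

[1] Aaronson J, Gilat D, Keane M, de Valk V, "An algebraic construction of a class of one-dependent processes," *The Annals of Probability*, vol. 17, pp. 128–143, 1989.

[2] Borodin A, Diaconis P, Fulman J, "On adding a list of numbers (and other one-dependent determinantal processes)," *Bull. Amer. Math. Soc.*, vol. 47, pp. 639–670, 2010.

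[3] Bowen R, "Some systems with unique equilibrium states," *Math. Systems Theory*, vol. 8, pp. 193–202, 1974.

[4] Bryc W, "On large deviations for uniformly strong mixing sequences," *Stochastic Processes and their Applications*, vol. 41, pp. 191–202, 1992.

[5] Bryc W, Dembo A, "Large deviations and strong mixing," *Annales de l'I.H.P. Proba.*, vol. 32, pp. 549–569, 1996.

[6] Csiszár I, Gamboa F, Gassiat E, "MEM pixel correlated solutions for generalized moment and interpolation problems," *IEEE Transactions on Information Theory*, vol. 45, pp. 2253–2270, 1999.

[7] Dacunha-Castelle D, Gamboa F, "Maximum d'entropie et problème des moments," *Annales de l'I.H.P. Proba.*, vol. 26, pp. 567–596, 1990.

[8] Dembo A, Zeitouni O, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[9] Fisher M E, Felderhof B U, "Phase transitions in one-dimensional cluster-interaction fluids, IA," *Annals of Physics*, vol. 58, pp. 176–216, 1970.

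[10] Gamboa F, Gassiat E, "Bayesian methods and maximum entropy for ill-posed inverse problems," *The Annals of Statistics*, vol. 25, pp. 328–350, 1997.

[11] Greene C, "A class of lattices with Möbius function ±1, 0," *European J. Combin.*, vol. 9, pp. 225–240, 1988.

[12] Hofbauer F, "Examples for the nonuniqueness of the equilibrium state," *Trans. Amer. Math. Soc.*, vol. 228, pp. 223–241, 1977.

[13] Kotecký R, Shlosman S B, "First-order phase transitions in large entropy lattice models," *Comm. Math. Phys.*, vol. 83, pp. 493–515, 1982.

[14] Pavlov R, "On intrinsic ergodicity and weakenings of the specification property," *Advances in Mathematics*, vol. 295, pp. 250–270, 2016.

[15] Pavlov R, "On non-uniform specification and uniqueness of the equilibrium state in expansive systems," *Nonlinearity*, vol. 32, 2019; arXiv:1702.02870.

[16] Simon B, Sokal A D, "Rigorous entropy-energy arguments," *J. Statist. Phys.*, vol. 25, pp. 679–694, 1981.

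[17] Thouless D J, "Long-range order in one-dimensional Ising systems," *Physical Review*, vol. 187, pp. 732–733, 1969.
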